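# Which Maximal Point Does Policy Gradient Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order analyses show that REINFORCE leaves saddle points and approaches a local maximum of the return. They do not say which one. With a constant step-size the iterates keep moving between local maxima, and we study where they spend their time in the long run. The answer depends on the baseline, although no baseline changes the expected update. On one six-armed bandit, every constant baseline, the value baseline and the minimum-variance baseline all select a nearly worst policy.

For a periodic policy class with non-degenerate Fisher information and finitely many stationary points, we construct an *isothermal* baseline under which REINFORCE selects only global maxima. We find the exact exponential order of its sample complexity, and we give a version computed from samples. For a general baseline we prove the sharp approximation ratio $\kappa^{-(n-1)}$, where $n$ is the number of local maxima and $\kappa$ measures the variation of a scalar temperature. For one-parameter policies, we characterize the baseline rules that always select a global maximum.

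## 1 Introduction

The return of a parameterized policy is not concave, so most guarantees for policy gradient are local. Zhang et al. (2020) and Yang, Zheng and Pan (2020) moved from first-order to second-order stationary points (SOSP), and Khorasani et al. (2025) reach an SOSP with $\widetilde{\mathcal O}(\epsilon^{-3})$ trajectories.

Yang, Zheng and Pan analyze REINFORCE (Williams, 1992) itself. They use positive rewards and a positive definite Fisher matrix to obtain the noise that drives the iterates away from saddle points. Their Proposition 3 then keeps the iterates near a local maximum for about $\alpha^{-2}$ steps, where $\alpha$ is the step-size.

The same two hypotheses allow a step with a positive component in any direction, so no local maximum holds the iterates forever. Moreover, the size of the noise depends on the zero of the reward scale, which has no effect on the optimization problem. This raises the following question.

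**Question 1.** *Which maximal point does REINFORCE select in the long run? Can a baseline, which leaves every expected update unchanged, force it to select the best one?*

### 1.1 Our Work

The noise of REINFORCE is anisotropic, and a baseline is a single number, so a baseline cannot in general turn REINFORCE into a Langevin algorithm. We show that it does not need to. It is enough to control one scalar, the *temperature* $T(\theta)$, which is roughly half the second moment of the gradient estimator along the true gradient.

- A baseline can hold the temperature at a constant $T$. The long-run law is then $\exp(J/(\alpha T))$ on the exponential scale. The number of trajectories needed to reach the global maxima is $\exp((d_\star+o(1))/(\alpha T))$, where $d_\star$ is the largest depth of a suboptimal maximum (Theorem 1).
- A baseline computed from a batch of fixed size also selects only global maxima (Theorem 2).
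- If the temperature varies by a factor $\kappa$, the selected maximum achieves a fraction $\kappa^{-(n-1)}$ of the range of $J$. This is sharp (Theorem 3).
- For one-parameter policies, a baseline rule always selects a global maximum if and only if its temperature is a function of the expected return alone (Theorem 4).

These results concern the limit $\alpha\to0$, with budgets exponential in $1/\alpha$. They do not give polynomial-time global optimization.

### 1.2 Paper Organization

Section 2 gives the setting. Section 3 defines selected points and the temperature. Section 4 states the results, explains the technique and proves Theorem 1. Section 5 discusses related work. The remaining proofs are in the appendices.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$. The largest and smallest values of $J$ are $J_\star$ and $J_{\min}$. Its set of stationary points is $Z$, and $n$ is the number of its local maximizers.

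## 2 Policy Gradient Methods and Some Standard Assumptions

### 2.1 Reinforcement Learning

Consider a Markov decision process with finitely many states and actions, horizon $h$ and discount $\gamma\in(0,1]$. A trajectory $\tau$ has return $R(\tau)=\sum_{t<h}\gamma^t r(s_t,a_t)$, normalized to lie in $[0,1]$. The objective is $J(\theta)=\mathbb E_{\tau\sim\pi_\theta}R(\tau)$.

### 2.2 Policy Gradient Methods

The score $S=\sum_{t<h}\nabla\log\pi_\theta(a_t|s_t)$ satisfies $\mathbb E_\theta S=0$ and $\mathbb E_\theta[RS]=\nabla J(\theta)$. REINFORCE with a baseline is the iteration

$$\theta_{k+1}=\theta_k+\alpha X_k,\qquad X_k=\big(R(\tau_k)-b_k\big)\,S(\tau_k|\theta_k),\qquad \tau_k\sim\pi_{\theta_k}.\tag{1}$$

The baseline $b_k$ may be random. Given the past, it is independent of $\tau_k$, and its law depends only on $\theta_k$. Thus $\mathbb E_\theta X=\nabla J(\theta)$ for every baseline.

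The constant baseline $b=-c$ amounts to adding $c$ to every return. The value baseline is $b=J(\theta)$. The minimum-variance baseline is $b=\mathbb E_\theta[R\|S\|^2]/\mathbb E_\theta\|S\|^2$.

### 2.3 Fisher Information Matrix

Let $F(\theta)=\mathbb E_\theta[SS^\top]$. The terms of $S$ are martingale differences, so $F$ is the sum of the one-step Fisher matrices. In particular, it dominates their discounted sum.

### 2.4 Standard Assumptions

The following assumptions hold throughout.

**Assumption 1.** The probabilities $\pi_\theta(a|s)$ are positive, $C^2$ and periodic in $\theta$. We regard $\theta$ as a point of the torus $\Theta=\mathbb R^p/\Lambda\mathbb Z^p$, and we fix $G$ with $\|S\|\le G$.

**Assumption 2.** There is $\omega>0$ with $F(\theta)\succeq\omega I$ for all $\theta$.

**Assumption 3.** The set $Z$ is finite.

Periodicity keeps the iterates from escaping to infinity. Given Assumptions 1 and 2, Assumption 3 holds for almost every reward table (Lemma 2). We make no assumption about how well the class approximates an optimal policy.

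## 3 Selected Points and Temperature

Put $\mathcal H(\theta,q)=\log\mathbb E_\theta\, e^{\langle q,X\rangle}$.

**Definition 1.** A baseline is *admissible* if $\mathcal H$ is continuous on $(\Theta\setminus Z)\times\mathbb R^p$ and there are $M,\iota>0$ such that

$$\|X\|\le M,\qquad \mathbb E_\theta\langle\xi,X\rangle_+\ge\iota\quad\text{for all }\theta\text{ and all unit vectors }\xi.\tag{2}$$

This is a one-sided form of the correlated negative curvature condition of Daneshmand et al. (2018). Positive shifted returns imply it: if $b\le-c<0$, then

$$\mathbb E\langle\xi,X\rangle_+\ge c\,\mathbb E\langle\xi,S\rangle_+=\tfrac c2\,\mathbb E|\langle\xi,S\rangle|\ge\frac{c\,\omega}{2G}.\tag{3}$$

Under (2), $\langle\xi,X\rangle$ takes both signs, so $\mathcal H(\theta,\cdot)$ is strictly convex. Also $\mathbb P(\langle\xi,X\rangle\ge\iota/2)\ge\iota/(2M)$, so

$$\mathcal H(\theta,q)\ge\iota\|q\|/2-\log(2M/\iota).\tag{4}$$

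Let $\alpha\to0$ along a sequence. For each $\alpha$, run (1) for $K=K_\alpha$ steps from an arbitrary initial law, where

$$\alpha\log K_\alpha\to\lambda\in(0,\infty].$$

Let $\mu_\alpha=\frac1K\sum_{k<K}\mathrm{Law}(\theta_k)$ be the law of a uniformly chosen iterate.

Since $\Theta$ is compact, every such sequence has a subsequence that satisfies a large deviation principle (Dembo and Zeitouni, 1998, Lemma 4.1.23). In Varadhan's form, this gives a lower semicontinuous $W:\Theta\to[0,\infty]$ with $\min W=0$ such that, for continuous $\phi$, open $O$ and closed $A$,

$$\liminf\alpha\log\int_Oe^{\phi/\alpha}d\mu_\alpha\ge\sup_O(\phi-W),\qquad \limsup\alpha\log\int_Ae^{\phi/\alpha}d\mu_\alpha\le\sup_A(\phi-W).\tag{5}$$

We call $W$ a *rate function*.

**Definition 2 (Selected Point).** A point is *selected* if it is a zero of some rate function with $\lambda=\infty$.

By (5), a long run spends an exponentially small fraction of its time in any closed set that contains no selected point.

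**Definition 3 (Temperature).** For an admissible baseline and $\theta\notin Z$, the *temperature* $T(\theta)$ is the unique positive solution of

$$\mathbb E_\theta\exp\big(-\langle\nabla J(\theta),X\rangle/T\big)=1.$$

Indeed, $t\mapsto\mathcal H(\theta,-t\nabla J)$ is strictly convex, vanishes at $0$ with negative slope, and tends to infinity. It is therefore negative on $(0,1/T(\theta))$ and positive beyond. In risk theory, $1/T$ is called the adjustment coefficient.

**Lemma 1.** *Let $\theta\notin Z$, $\xi=\nabla J/\|\nabla J\|$ and $\sigma^2=\mathbb E_\theta\langle\xi,X\rangle^2$.*

*(a) $T$ is continuous off $Z$, and $\iota^2/2\le T\le M^2/2$.*

*(b) If $\rho:=4M\|\nabla J\|/\sigma^2\le1/2$, then $e^{-\rho}\le 2T/\sigma^2\le e^\rho$.*

*(c) If $c\le-b\le Ac$ with $A$ fixed, then $T=\frac12\mathbb E[b^2]\,\xi^\top F\xi\,(1+\mathcal O(1/c))$ as $c\to\infty$, uniformly in $\theta$.*

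**Example 1.** Appendix E constructs one-parameter bandits with six arms and rewards in $\{0,1\}$ that satisfy Assumptions 1–3 and behave as follows.

(a) The local maxima have values $0.9$ and $0.5$. Without a baseline, REINFORCE selects the one with value $0.5$. If the rewards are recoded as $\{-1,0\}$, it selects the one with value $0.9$.

(b) For any given $\eta\in(0,1/4)$, the local maxima have values $1-\eta$ and $2\eta$. Every constant baseline, the value baseline and the minimum-variance baseline select the one with value $2\eta$.

## 4 Main Result and Technique Overview

Suppose $J(\theta)<J_\star$. The *depth* of $\theta$ is the infimum of those $d>0$ for which a path in $\{J>J(\theta)-d\}$ joins $\theta$ to a point of larger return. It is zero unless $\theta$ is a local maximizer. Let $d_\star\le1$ be the largest depth.

**Theorem 1 (Isothermal Baseline).** *Let $T>2G^2$. For $\theta\notin Z$, the equation*

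$$\mathbb E_\theta\exp\big(-(R-b)\langle\nabla J(\theta),S\rangle/T\big)=1\tag{6}$$

*has exactly one solution $b_T(\theta)<-1$. Set $b_T=-1$ on $Z$. This baseline is admissible, and iteration (1) with $b_k=b_T(\theta_k)$ has the following properties.*

*(a) If $\lambda=\infty$, the only rate function is $W=(J_\star-J)/T$. The selected points are exactly the global maximizers.*

*(b) If $\lambda>d_\star/T$, then $\limsup\alpha\log\mu_\alpha(J\le J_\star-\eta)<0$ for every $\eta>0$.*

*(c) If $\lambda<d_\star/T$, there are $\eta>0$ and initial points from which, with probability tending to one, all $K$ iterates satisfy $J\le J_\star-\eta$.*

*(d) With step-sizes $\alpha_k=a/\lfloor\log k\rfloor$ for $k\ge3$, where $a>d_\star/T$, we have $\frac1K\sum_{k<K}J(\theta_k)\to J_\star$ almost surely.*

Equation (6) involves exact expectations. To avoid them, draw $N$ further trajectories at each step and put

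$$\hat g=\frac1N\sum_{i}R_iS_i,\qquad \hat f=\frac1N\sum_i\frac{\langle\hat g,S_i\rangle^2}{(\|\hat g\|+1/N)^2},\qquad \hat b=-\frac{c}{\sqrt{\max\{\hat f,\omega\}}}.\tag{7}$$

**Theorem 2 (Sampled Baseline).** *There are $c_0$ and $N_0$, depending on the problem but not on $\alpha$, such that for $c\ge c_0$ and $N\ge N_0$ the baseline (7) selects only global maximizers.*

**Theorem 3 (Arbitrary Baselines).** *For an admissible baseline, let $\kappa=\sup T/\inf T$. Every selected point $x$ is a local maximizer, and*

$$J(x)-J_{\min}\ge\kappa^{-(n-1)}(J_\star-J_{\min}).\tag{8}$$

*For every $n\ge2$ and every upper bound $\kappa>1$ on the temperature ratio, the factor $\kappa^{-(n-1)}$ is best possible. This holds already for two-parameter bandits with a constant baseline.*

**Remark 1.** Suppose a large constant $c$ is added to the returns. By Lemma 1(c), $\kappa\le\kappa_F(1+\mathcal O(1/c))$, where $\kappa_F=\max_\theta\lambda_{\max}(F)/\min_\theta\lambda_{\min}(F)$. If $F$ is a constant multiple of the identity, a large enough offset therefore selects only global maximizers. In the examples that prove sharpness, $\kappa_F$ is arbitrarily close to $\kappa$. So Fisher information that varies only slightly can still lead to a nearly worst policy when $n$ is large.

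For the last theorem, let $p=1$. Consider finitely supported laws $\nu$ of $(R,S)$ on $[0,1]\times(-G,G)$ with $\mathbb ES=0$ and $\mathbb ES^2>0$. A *rule* assigns a baseline $b(\nu)\in\mathbb R$ to each such law. We require that:

- it is invariant under $S\mapsto-S$;
- it is weakly continuous wherever $\mathbb E[RS]\ne0$;
- it satisfies (2) with uniform constants on each set $\{\mathbb ES^2\ge\omega\}$, $\omega>0$.

Negative constants and $b_T$ are examples. A rule has a temperature $T(\nu)$ whenever $\mathbb E[RS]\neq0$.

**Theorem 4 (Characterization).** *A rule selects only global maximizers in every one-parameter problem with $|S|<G$ if and only if $T(\nu)$ is a function of $\mathbb E_\nu R$.*

### 4.1 Technique Overview

We never compute transition costs between local maxima. Instead, we compare $W$ with $J$ on each connected component of a superlevel set, and then join the components.

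It is useful to replace $J$ by any $U\in C^1(\Theta)$ whose set of stationary points is $Z$. We use three terms.

- A *hill at level $\ell$* is a connected component of $\{U>\ell\}$. It is *regular* if $\ell\notin U(Z)$. For $\ell<\min U$, the whole torus is a regular hill.
- A *gauge* is a $C^1$ function $\Phi:\mathbb R\to\mathbb R$ with $\Phi'>0$.
- A gauge is *lower* if $\mathcal H(\theta,-\nabla(\Phi\circ U))\le0$ off $Z$, and *upper* if the reverse inequality holds.

For $U=J$, a gauge is lower when $\Phi'(J)\le1/T$ and upper when $\Phi'(J)\ge1/T$.

#### 4.1.1 Comparison on Each Hill

Fix an admissible baseline and a rate function $W$, and let $V=\min\{W,\lambda\}$. The three propositions below are proved in Appendix B.

**Proposition 1.** *$V$ is Lipschitz, and $\mathcal H(\theta,\nabla V(\theta))\le0$ almost everywhere.*

**Proposition 2.** *Let $C$ be a regular hill at level $\ell$, and let $\phi=\Phi\circ U$.*

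*(a) If $\Phi$ is an upper gauge, then $\sup_C(V+\phi)=\max_{Z\cap C}(V+\phi)$.*

*(b) If $\Phi$ is a lower gauge, then $\inf_C(W+\phi)\ge\min\{\min_{Z\cap C}(W+\phi),\ \lambda+\Phi(\ell)\}$.*

**Proposition 3.**

*(a) Let $\lambda=\infty$. Let $\Phi_-$ and $\Phi_+$ be lower and upper gauges with $\Phi_-\le\Phi_+$ on $U(\Theta)$, and put $u_\pm=W+\Phi_\pm\circ U$. Every zero of $W$ is a local maximizer of $U$. The union of the intervals $[u_-(x),u_+(x)]$ over the local maximizers $x$ of $U$ is connected.*

*(b) Suppose $\mathcal H(\theta,-\nabla U)=0$ off $Z$. Then $\min\{W+U,\lambda+\ell\}$ is constant on each regular hill at level $\ell$. In particular, $W=\max U-U$ when $\lambda=\infty$.*

#### 4.1.2 Proof of Theorem 1

**Existence.** Fix $\theta\notin Z$, and let $\psi(c)$ be the left side of (6) at $b=-c$. The function $\psi$ is convex.

The constant baseline $-1$ has $M\le2G$. By Lemma 1(a), its temperature is at most $2G^2<T$, so $\psi(1)<1$. By (3) and Lemma 1(a), the constant baseline $-c$ has temperature at least $c^2\omega^2/(8G^2)$. Hence $\psi(c)>1$ for $c>\sqrt{8T}\,G/\omega$.

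So there is exactly one root $c>1$, and it is bounded uniformly in $\theta$. Uniqueness and boundedness make it continuous off $Z$. Together with (3), this shows that $b_T$ is admissible. By construction, Proposition 3(b) applies with $U=J/T$.

**(a)** This is the last statement of Proposition 3(b).

**(b)** If the claim fails, some rate function vanishes at a point $x$ with $J(x)<J_\star$. The depth of $x$ is less than $\lambda T$. So there is $\ell\notin J(Z)$ with $\ell>J(x)-\lambda T$ such that one component of $\{J>\ell\}$ contains both $x$ and a point $x'$ with $J(x')>J(x)$.

The function $\min\{W+J/T,\lambda+\ell/T\}$ equals $J(x)/T$ at $x$ and is strictly larger at $x'$. This contradicts Proposition 3(b).

**(c)** Let $x$ have depth $d_\star$, and choose $\ell\notin J(Z)$ with $J(x)-d_\star<\ell<J(x)-\lambda T$. Let $C$ be the component of $\{J>\ell\}$ that contains $x$. Then $J\le J(x)<J_\star$ on $C$. The other components lie at positive distance from $C$, so for small $\alpha$ any exit from $C$ lands in $A=\{J\le\ell\}$.

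Let $\mu'$ be the averaged law of a run of length $K'=K\lceil e^{1/\alpha^2}\rceil$. A chain started from $\mu'$ satisfies $\mathbb P(\theta_k\in A)\le\mu'(A)+k/K'$. A chain started from $\mu'$ conditioned on $C$ therefore visits $A$ among its first $K$ iterates with probability at most

$$\frac{K\,(\mu'(A)+K/K')}{\mu'(C)}\le\exp\Big(\frac{\lambda-(J(x)-\ell)/T+o(1)}{\alpha}\Big)\to0.$$

Here we applied part (a) to $\mu'$. By averaging, the same bound holds for some initial point in $C$.

**(d)** Stage $j$ consists of the times $e^j\le k<e^{j+1}$. It has step-size $a/j$ and length of order $e^j$, so (b) applies with $\lambda=a$.

The expected fraction of stage $j$ spent in $\{J\le J_\star-\eta\}$ thus decays exponentially in $j$. These fractions are summable almost surely, so they tend to zero. The stage lengths grow geometrically, so the fraction of all times $k<K$ spent in this set also tends to zero. Let $\eta\downarrow0$ along a sequence. ∎

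## 5 Related Work and Future Work

### 5.1 Local Guarantees and Baselines

The second-order results cited in Section 1, and that of Mu and Klabjan (2024), do not distinguish between local maxima. Global guarantees for Fisher-non-degenerate policies (Liu et al., 2020; Fatkhullin et al., 2023) have polynomial rates but carry a function approximation error. Theorem 1 reaches the best policy in the class with no such error, at an exponential cost.

Baselines are usually chosen to reduce variance (Greensmith et al., 2004). Chung et al. (2021) and Mei et al. (2022) showed that they can also decide whether natural policy gradient commits to a suboptimal deterministic policy. In that regime the Fisher matrix degenerates. Off-policy, a baseline can change the expected update itself (Cao et al., 2026). Neither mechanism is present here.

### 5.2 Long-Run Behavior

The general theory is due to Freidlin and Wentzell (2012). The closest work to ours is by Azizian et al. (2024, 2025). They describe the long-run law and the global hitting time of constant-step SGD through energies built from transition costs, and they observe that the favored minimum need not be global.

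Several ideas we use are classical. A smooth solution of $\mathcal H=0$ identifies the quasi-potential in Freidlin–Wentzell theory. That a non-uniform temperature can reorder stable states is the "blowtorch" effect of Landauer (1975). The constant $d_\star$ comes from simulated annealing (Hajek, 1988). Global optimization with injected noise goes back to Kushner (1987) and Gelfand and Mitter (1991), and Phansalkar and Thathachar (1995) applied it to REINFORCE-type updates.

To our knowledge, three things are new: global selection by a baseline alone, the sharp ratio (8), and the characterization in Theorem 4. Table 1 summarizes the comparison.

| Work | Method | Guarantee |
|---|---|---|
| Yang, Zheng and Pan (2020) | REINFORCE | SOSP |
| Khorasani et al. (2025) | variance-reduced cubic Newton | SOSP |
| Fatkhullin et al. (2023) | normalized momentum | optimal up to approximation error |
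| Gelfand and Mitter (1991) | injected isotropic noise | global optimum |
| Azizian et al. (2024) | SGD | minimizer of a noise-dependent energy |
| Theorem 3 | REINFORCE, any admissible baseline | sharp ratio $\kappa^{-(n-1)}$ |
| Theorems 1 and 2 | REINFORCE, baseline (6) or (7) | global maximum |

*Table 1: What each method reaches. The first three rows have polynomial sample bounds, and the others are asymptotic.*

### 5.3 Future Work

Our proofs need a compact parameter space, and we prove necessity in Theorem 4 only for $p=1$. It would be useful to remove both restrictions. Another question is whether a learned critic can be trained to hold the temperature constant.

## 6 Conclusion

The baseline of REINFORCE decides which maximal point the method selects. Minimizing the variance can select a very poor policy. Equalizing the temperature selects the best policy in the class.

## Appendix A. Some Lemmas

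**Proof of Lemma 1.** Let $g=\|\nabla J\|$, $Y=\langle\nabla J,X\rangle$ and $t=1/T$. Then $\mathbb EY=g^2$, $|Y|\le gM$ and $\mathbb Ee^{-tY}=1$.

(a) Hoeffding's lemma gives $0\le-tg^2+t^2g^2M^2/2$. The inequality $e^y\ge1+y+y_+^2/2$ and (2) give $0\ge-tg^2+t^2g^2\iota^2/2$. These are the two bounds. Continuity follows from them and the uniqueness of the root.

(b) By Taylor's formula,

$$\mathbb Ee^{-sY}=1-sg^2+\tfrac{s^2}2\mathbb E[Y^2e^\vartheta],\qquad|\vartheta|\le sgM.$$

At $s=4/\sigma^2$ the right side is at least $1+sg^2(2e^{-\rho}-1)>1$. Hence $t<4/\sigma^2$, and $|\vartheta|\le\rho$ at $s=t$. Setting the formula equal to $1$ at $s=t$ gives the claim.

(c) By independence, $\sigma^2=\mathbb E[b^2]\,\xi^\top F\xi\,(1+\mathcal O(1/c))$. Also $M=\mathcal O(c)$, so $\rho=\mathcal O(1/c)$. ∎

**Lemma 2.** *Under Assumptions 1 and 2, $Z$ is finite for Lebesgue-almost every reward table $r$.*

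*Proof.* Write $J=\langle r,m_\theta\rangle$, where $m_\theta(s,a)$ is the discounted occupancy measure. Since $\sum_a\pi\,\partial_\xi\log\pi=0$ in each state, every unit vector $\xi$ satisfies

$$\sum_{s,a}\partial_\xi m_\theta\,\partial_\xi\log\pi_\theta=\sum_{s,a}m_\theta\,(\partial_\xi\log\pi_\theta)^2\ge\gamma^h\omega.$$

Thus $\partial_\xi m_\theta\ne0$, so the linear map $r\mapsto\nabla J(\theta)$ is onto. By the parametric transversality theorem, all stationary points are non-degenerate for almost every $r$. By compactness there are finitely many. ∎

**Lemma 3.** *Let $C_0$ be a regular hill at level $\ell_0$, and let $u_-\le u_+$ be continuous on $C_0$. Suppose that on every regular hill $C\subseteq C_0$ at a level $\ell\geq\ell_0$, both $\inf_Cu_-$ and $\sup_Cu_+$ are attained on $Z\cap C$. Then the union of $[u_-(x),u_+(x)]$ over the local maximizers $x\in C_0$ of $U$ is an interval. It contains every value of $u_\pm$ on $C_0$.*

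*Proof.* **Step 1: the extrema are attained at local maximizers.** Let $C\subseteq C_0$ be a hill at any level $\ell\ge\ell_0$, regular or not. For $y\in C$, apply the hypothesis at a regular level just below $U(y)$. This gives

$$z\in Z\cap C\quad\text{with}\quad U(z)\ge U(y),\quad u_-(z)\le u_-(y).\tag{9}$$

Among the minimizers of $u_-$ on $Z\cap C$, choose $x$ with the largest value of $U$. By (9), $x$ minimizes $u_-$ on $C$.

Suppose $x$ is not a local maximizer. Apply (9) to points $y_j\to x$ with $U(y_j)>U(x)$. Since $Z$ is finite, we obtain $z\in Z\cap C$ with $U(z)>U(x)$ and $u_-(z)\le u_-(x)$. This contradicts the choice of $x$. The same argument applies to the supremum of $u_+$.

**Step 2: there is no gap.** Suppose a number $t$ lies in none of the intervals and has intervals on both sides. Call a local maximizer *low* if $u_+<t$ there, and *high* if $u_->t$ there.

Let $\ell$ be the supremum of the levels at which some hill in $C_0$ contains both kinds. Hills are path-connected and paths are compact. Hence $\ell>\ell_0$, and no hill at level $\ell$ contains both kinds. On the other hand, there are finitely many pairs, so some fixed low and high maximizers share a hill at every level in $(\ell_0,\ell)$. The closures of these hills are nested, compact and connected. The two maximizers therefore lie in a connected subset of $E=C_0\cap\{U\ge\ell\}$.

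Let $E_-$ be the closure of the union of the hills in $C_0$ at level $\ell$ whose maximizers are low. Define $E_+$ in the same way for high maximizers. By Step 1, finiteness of $Z$ and continuity, $u_+<t$ on $E_-$ and $u_->t$ on $E_+$. So these two sets are disjoint.

Every other point of $E$ is a local maximizer at level $\ell$, and there are finitely many of these. Thus $E$ is a finite disjoint union of closed sets, none of which contains both kinds of maximizer. This is a contradiction.

The last claim follows from Step 1 applied to $C_0$. ∎

## Appendix B. Proofs of Propositions 1–3

Let $\mathcal P$ be the transition operator of (1). By telescoping, every bounded measurable $\Psi\ge0$ satisfies

$$\Big|\int(\mathcal P\Psi-\Psi)\,d\mu_\alpha\Big|\le\frac{\sup\Psi}{K}.\tag{10}$$

Since the steps are bounded, every $\phi\in C^1(\Theta)$ satisfies, uniformly in $\theta$,

$$\mathcal Pe^{\phi/\alpha}=e^{\phi/\alpha}\,e^{\mathcal H(\theta,\nabla\phi)+o(1)}.\tag{11}$$

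### B.1 Proof of Proposition 1

Let $q$ be a Fréchet subgradient of $V$ at a point $x$ where $V$ is finite. If $V(x)=\lambda$, then $x$ maximizes $V$, so $q=0$ and $\mathcal H(x,q)=0$.

Suppose instead that $V(x)=W(x)<\lambda$. Since $V\ge0$, there is $\phi\in C^1(\Theta)$ with $\nabla\phi(x)=q$ such that $\phi-V$ has its unique maximum at $x$ (Rockafellar and Wets, 1998, Proposition 8.5, with a cutoff). Let $m$ be this maximum. Then $\max\phi-\lambda<m$.

We claim that $\mathcal H(\theta,\nabla\phi(\theta))$ is not bounded below by a positive constant on any open neighborhood $O$ of $x$. Otherwise, (10) and (11) with $\Psi=e^{\phi/\alpha}$ would give, for some $\delta>0$,

$$\delta\int_O\Psi\,d\mu_\alpha\le\int_{\Theta\setminus O}\Psi\,d\mu_\alpha+\frac{\sup\Psi}K.$$

By (5), the left side has exponential rate at least $m$, while both terms on the right have rate less than $m$. This proves the claim.

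The claim and (4) give $\|q\|\le L:=(2/\iota)\log(2M/\iota)$. A lower semicontinuous function on $\mathbb R^p$ that is finite somewhere, and whose proximal subgradients all have norm at most $L$, is $L$-Lipschitz (Clarke et al., 1998, Chapter 1, Theorem 7.3). So $V$ is Lipschitz.

By Rademacher's theorem, $V$ is differentiable almost everywhere. At each such point outside $Z$, the claim and the continuity of $\mathcal H$ give $\mathcal H(x,\nabla V(x))\le0$. ∎

### B.2 Proof of Proposition 2

Since $\ell$ is regular, near each point of $\partial C$ the set $\{U>\ell\}$ is one side of a $C^1$ hypersurface and coincides with $C$. In particular, the other hills at level $\ell$ lie at positive distance from $C$.

**(a)** Fix $t>1$, and let $x$ maximize $V+t\phi$ on $\overline C$. Suppose $x\notin Z$. Put $q=-t\nabla\phi(x)$ and $v=-\nabla_q\mathcal H(x,q)$.

Strict convexity and $\mathcal H(x,0)=0$ give $3\delta:=\mathcal H(x,q)>0$. By convexity,

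$$\langle v,q'-q\rangle\ge3\delta-\mathcal H(x,q')\quad\text{for all }q'.\tag{12}$$

Taking $q'=0$ shows that $\langle v,\nabla U(x)\rangle>0$. Hence $x+sv\in C$ for small $s>0$.

For almost every $y$ near $x$, Proposition 1 and the continuity of $\mathcal H$ give $\mathcal H(x,\nabla V(y))\le\delta$. Take $q'=\nabla V(y)$ in (12) and use the continuity of $\nabla\phi$. This gives $\langle v,\nabla(V+t\phi)(y)\rangle\ge\delta$ almost everywhere near $x$.

The Lipschitz function $V+t\phi$ therefore increases strictly along $x+sv$, which is a contradiction. So $x\in Z\cap\overline C=Z\cap C$. Let $t\downarrow1$.

**(b)** Fix $t\in(0,1)$. Let $\Psi=e^{-t\phi/\alpha}$ on $C$, and $\Psi=e^{-t\Phi(\ell)/\alpha}$ elsewhere.

Outside $C$, the function $\Psi$ takes its largest value, so $\mathcal P\Psi\le\Psi$. For small $\alpha$, we have $\Psi\le e^{-t\phi/\alpha}$ at every point within one step of $C$. By (11),

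$$\mathcal P\Psi\le\Psi\, e^{\mathcal H(\theta,-t\nabla\phi)+o(1)}\quad\text{on }C.$$

Let $D\subset C$ be a small closed neighborhood of $Z\cap C$. The exponent $\mathcal H(\theta,-t\nabla\phi)$ is nonpositive everywhere. By strict convexity and compactness, it is at most a negative constant on $C\setminus D$. So (10) gives, for some $\delta>0$,

$$\delta\int_{C\setminus D}\Psi\,d\mu_\alpha\le\int_D\Psi\,d\mu_\alpha+\frac{e^{-t\Phi(\ell)/\alpha}}K.$$

By (5), $\inf_{C\setminus D}(W+t\phi)\ge\min\{\inf_D(W+t\phi),\lambda+t\Phi(\ell)\}$. Shrink $D$ to $Z\cap C$, using lower semicontinuity, and then let $t\uparrow1$. ∎

### B.3 Proof of Proposition 3

**(a)** Here $V=W$. By Propositions 1 and 2, Lemma 3 applies with $C_0=\Theta$, so the union is connected.

Suppose $W(x)=0$ and $x$ is not a local maximizer. Apply (9) to points $y_j\to x$ with $U(y_j)>U(x)$. This gives $z$ with $U(z)>U(x)$ and $u_-(z)\le u_-(x)$. Then $W(z)<0$, which is impossible.

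**(b)** The identity is both a lower and an upper gauge. On a hill at level $\ell$,

$$u:=\min\{W+U,\lambda+\ell\}=\min\{V+U,\lambda+\ell\}.$$

By Propositions 1 and 2, Lemma 3 applies with $u_-=u_+=u$. A finite set that is an interval is a single point, so $u$ is constant. For $\lambda=\infty$, take the hill $\Theta$ and use $\min W=0$. ∎

## Appendix C. Proof of Theorem 2

We have $c/G\le-\hat b\le c/\sqrt\omega$. For each batch of trajectories, $\hat b$ is continuous in $\theta$. So the baseline is admissible by (3). Lemma 1(c) gives

$$\frac{2T(\theta)}{c^2}=\xi^\top F\xi\;\mathbb E\Big[\frac1{\max\{\hat f,\omega\}}\Big]\,(1+\mathcal O(1/c)).$$

For large $c$, this lies in $[1/A,A]$ with $A=2G^2/\omega$. By Chebyshev's inequality, $\hat f\to\xi^\top F\xi$ in probability as $N\to\infty$, uniformly on compact subsets of $\Theta\setminus Z$. On such sets, $2T/c^2\to1$ uniformly as $c,N\to\infty$.

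Fix $\eta\in(0,1)$. Choose a continuous $\chi:\mathbb R\to[1+\eta,A]$ that equals $A$ within distance $\eta$ of $J(Z)$, and equals $1+\eta$ at distance more than $2\eta$. For large $c$ and $N$, we have $1/\chi(J)\le c^2/(2T)\le\chi(J)$ off $Z$. Hence

$$\Phi_\pm(s)=\frac2{c^2}\int_{J_{\min}}^s\chi(y)^{\pm1}dy$$

are upper and lower gauges for $U=J$. Each interval in Proposition 3(a) has length at most $(2/c^2)(2+4A|Z|)\eta$.

Let $x$ be a zero of a rate function with $\lambda=\infty$, and let $x_\star$ be a global maximizer. The union of the $n$ intervals is connected, so

$$\frac{2}{c^2A}\,(J_\star-J(x))\le u_-(x_\star)-u_-(x)\le\frac{2n}{c^2}(2+4A|Z|)\,\eta.$$

The point $x$ lies in the finite set $Z$. For small enough $\eta$, this inequality forces $J(x)=J_\star$. ∎

## Appendix D. Proof of Inequality (8)

We prove the bound for a general $U$, normalized so that $\min U=0$, with $n$ local maximizers. Suppose the positive root of $t\mapsto\mathcal H(\theta,-t\nabla U)$ lies in $[t_0,\kappa t_0]$ for every $\theta\notin Z$. For $U=J-J_{\min}$, this holds with $t_0=1/\sup T$.

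Apply Proposition 3(a) with $u_-=W+t_0U$ and $u_+=W+\kappa t_0U$. Local maximizers are strict because $Z$ is finite, and $W\ge0$. So $0<u_-\le u_+\le\kappa u_-$ at each of them. On a logarithmic scale, each interval therefore has length at most $\log\kappa$.

Let $W(x)=0$, and let $x_\star$ maximize $U$. The segment $[u_-(x),u_-(x_\star))$ is covered by the $n-1$ intervals other than that of $x_\star$. Hence

$$t_0\max U\le u_-(x_\star)\le\kappa^{n-1}u_-(x)=\kappa^{n-1}t_0\,U(x).\qquad∎$$

## Appendix E. Example 1 and Sharpness of Theorem 3

**Lemma 4.** *Let $p=1$ and let the baseline be admissible. Suppose the law of $X$ at $-\theta$ equals the law of $-X$ at $\theta$. Then the selected points are the maximizers of $U(\theta)=\int_0^\theta J'/T$.*

*Proof.* Extend $J'/T$ by zero on $Z$. It is continuous by Lemma 1(a), and it is odd and periodic. So $U$ is a $C^1$ function on $\Theta$ with stationary set $Z$, and $\mathcal H(\theta,-U')=0$. Apply Proposition 3(b). ∎

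### E.1 A Family of Bandits

Let $f:\mathbb R^p/\mathbb Z^p\to(0,1)$ and $w:\mathbb R^p/\mathbb Z^p\to(0,\infty)$ be smooth, where $f$ has finitely many stationary points. Take a large $\Lambda\in2\pi\mathbb N$ and put $\varepsilon=\Lambda^{-1/2}$. Below, $f$ and $w$ are evaluated at $\theta/\Lambda$.

An action is a tuple $(R,j_1,\dots,j_p)\in\{0,1\}\times\mathbb Z_3^p$, and its reward is $R$. The policy draws the components independently, with

$$\mathbb P(R=1)=f,\qquad\mathbb P(j_i=j)=\tfrac13\big(1+\varepsilon\sqrt w\cos(\theta_i-2\pi j/3)\big).\tag{13}$$

Then $J=f$ and $\|\nabla J\|=\mathcal O(\varepsilon^2)$. The score has coordinates $S_i=-\varepsilon\sqrt w\sin(\theta_i-2\pi j_i/3)+\mathcal O(\varepsilon^2)$, so $F=\frac12\varepsilon^2w\,(I+\mathcal O(\varepsilon))$. Assumptions 1–3 hold for large $\Lambda$.

Put $v_b(f)=f(1-b)^2+(1-f)b^2$, which is of order $1+b^2$. Uniformly in $b\in\mathbb R$ and in unit vectors $\xi$,

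$$\mathbb E\langle\xi,X\rangle^2=\tfrac12\varepsilon^2w\,v_b(f)(1+\mathcal O(\varepsilon)),\qquad M=\mathcal O(\varepsilon(1+|b|)).$$

Condition (2) holds for large $\Lambda$, because $2\mathbb E\langle\xi,X\rangle_+\ge\mathbb E\langle\xi,X\rangle^2/M-\|\nabla J\|$. Lemma 1(b) gives, uniformly in $b$,

$$T=\tfrac14\varepsilon^2\,w\,v_b(f)\,(1+\mathcal O(\varepsilon)).\tag{14}$$

The value and minimum-variance baselines both equal $f+\mathcal O(\varepsilon)$. For them, (14) holds with $v(f)=f(1-f)$.

### E.2 Proof of Example 1

Let $p=1$, and let $f$ and $w$ be even. On $[0,1/2]$, let $f$ have a peak at each endpoint and one valley between them. Let $w$ be constant on each side, apart from a transition in an arbitrarily small neighborhood of the valley.

By Lemma 4 and (14), for large $\Lambda$ the selected peak is the one with the larger weight

$$\int_{\text{valley}}^{\text{peak}}\frac{df}{w\,v(f)}.$$

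(a) Take the valley at $0.1$, a peak $0.9$ with $w=2$, and a peak $0.5$ with $w=1$. For $b=0$, the weights are arbitrarily close to $\log3$ and $\log5$. For $b=1$, they are arbitrarily close to $\log3$ and $\log(9/5)$.

(b) Take the valley at $\eta$, a peak $1-\eta$ with $w=\eta^{-3}$, and a peak $2\eta$ with $w=1$. For each listed baseline, $\max v/\min v\le1/\eta$ on $[\eta,1-\eta]$. Up to an arbitrarily small relative error, the first weight is at most $\eta^3/\min v$ and the second is at least $\eta^2/\min v$. All errors are uniform in $b$, so one value of $\Lambda$ serves every listed baseline. ∎

### E.3 Sharpness

Fix $1<\kappa_1<\kappa_2<\kappa$. We place the peaks on concentric rings.

On $\mathbb R^2/\mathbb Z^2$, let $s(y)=\cos2\pi y_1+\cos2\pi y_2$. This function has one maximum, one minimum and two saddles at level $0$. Its level sets at levels in $(0,2)$ are closed curves that are star-shaped about the origin.

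Choose a smooth $f_0:[-2,2]\to(0,1)$ with these properties:

- its local maxima are at $2=s_1>\dots>s_{n-1}>0$ and at $s_n=-2$, with $f_0(s_i)=\frac14+\frac12\kappa_1^{-i}$;
- between consecutive maxima it has one local minimum, located in $(0,2)$, with value $1/4$;
- $f_0'$ vanishes only at the interior extrema, and these are non-degenerate.

Choose a smooth $w_0:[-2,2]\to[1,\kappa_2]$ that equals $1$ near the interior extrema and wherever $f_0'<0$. Let it equal $\kappa_2$ elsewhere, apart from short transitions. Define $g_0$ by $g_0'=f_0'/w_0$.

The difference $g_0(s_{i+1})-g_0(s_i)$ can be made arbitrarily close to $\frac12\kappa_1^{-i}(\kappa_1^{-1}-\kappa_2^{-1})>0$. So $g_0$ has its unique maximum at $s_n$, the lowest peak of $f_0$.

The functions $f_0\circ s$ and $g_0\circ s$ have rings of stationary points. To remove them, add the same term $\delta\,\chi(s)\cos\varphi$ to both. Here $\varphi$ is the polar angle, and $\chi$ is a cutoff that equals $1$ near the interior extrema and is supported in $(0,2)\cap\{w_0=1\}$. Call the results $f$ and $g$, and put $w=w_0\circ s$.

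For small $\delta$, each ring leaves exactly two stationary points. Each peak ring leaves one local maximizer, and each valley ring leaves none. So $f$ has exactly $n$ local maximizers, and $\nabla f=w\nabla g$. The function $g$ still has its unique maximum at the lowest peak.

Use the bandit (13) with $b=-c$, and take $U(\theta)=g(\theta/\Lambda)$. The positive root of $t\mapsto\mathcal H(\theta,-t\nabla U)$ is $w/T$. By (14), the ratio of its supremum to its infimum tends to $1$ as $c,\Lambda\to\infty$. Appendix D, applied to $U$, then shows that only the lowest peak is selected.

Also $\sup T/\inf T\to\kappa_2<\kappa$. As $\delta\to0$, the normalized value of the lowest peak tends to $\kappa_1^{-(n-1)}$. Let $\kappa_1\uparrow\kappa$. ∎

## Appendix F. Proof of Theorem 4

The temperature $T(\nu)$ is invariant under $S\mapsto-S$. By uniqueness of the root, it is weakly continuous wherever it is defined.

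**Sufficiency.** Suppose $T(\nu)=T_0(\mathbb E_\nu R)$. Consider the laws with $R\sim\mathrm{Bernoulli}(y)$ and $S=G(R-y)/2$. They show that $T_0$ is continuous and positive on $(0,1)$.

In any problem, $J$ is non-constant and the policy is positive, so $0<J<1$. Apply Proposition 3(b) to $U=\int_{1/2}^Jdy/T_0(y)$, which has the same maximizers as $J$.

**Necessity.** Suppose $\nu_1$ and $\nu_2$ have the same mean reward $y$, and $T(\nu_1)>T_1>T_2>T(\nu_2)$. After reflecting if necessary, assume $\mathbb E_{\nu_i}[RS]>0$ for both. We build a bandit whose higher peak is hot and whose lower peak is cold.

Take as actions the disjoint union of the atoms of $\nu_1$ and $\nu_2$, each with its reward $R$. For small $\eta>0$, put

$$\pi_1=(1-\eta)\nu_1+\eta\nu_2,\qquad\pi_2=\eta\nu_1+(1-\eta)\nu_2.$$

Both have return $y$. Let $v_i(a)=\pi_i(a)S(a)$ on the atoms of $\nu_i$, and $v_i(a)=0$ elsewhere. The entries of $v_i$ sum to zero, and moving along $v_i$ increases the return.

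Take small heights $\varrho_1>\varrho_2>\varrho_1T_2/T_1$. On $[0,\Lambda/2]$, define a piecewise linear curve of policies in three parts.

1. Descend with velocity $-v_1$ from return $y+\varrho_1$ to $\pi_1$.
2. Move at constant speed from $\pi_1$ to $\pi_2$. The return stays equal to $y$.
3. Ascend with velocity $v_2$ from $\pi_2$ to return $y+\varrho_2$.

Extend the curve to an even, $\Lambda$-periodic function, with $\Lambda\in2\pi\mathbb N$. Append to the action an independent component $j\in\mathbb Z_3$ with probabilities $\frac13(1+\varepsilon\cos(\theta-2\pi j/3))$. This component does not affect the reward. For $\varepsilon\le1/2$, it changes the score by at most $2\varepsilon$ and ensures $F\ge\varepsilon^2/4$.

Choose $\eta$, $\varepsilon$ and $\varrho_1$ small. The laws of $(R,S)$ on parts 1 and 3 are then close to $\nu_1$ and $\nu_2$, up to reflection. So $T>T_1$ on part 1 and $T<T_2$ on part 3. Next choose $\Lambda$ large, so that part 2 is traversed slowly. The curve then satisfies $|\dot\pi(a)|\le G'\pi(a)$ for some $G'<G-2\varepsilon$.

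Let $U_0(\theta)=\int_0^\theta J'/T$, with integrand zero on part 2. Then

$$U_0(\Lambda/2)-U_0(0)\ge\varrho_2/T_2-\varrho_1/T_1>0,$$

while $0$ is the unique maximizer of $J$.

Finally, convolve the piecewise linear curve with a narrow Gaussian. This preserves evenness, positivity and the linear constraint $|\dot\pi|\le G'\pi$. The return becomes analytic and non-constant, so Assumptions 1–3 hold.

Since $F\ge\varepsilon^2/4$, Lemma 1(a) bounds the temperature below, uniformly in the width of the Gaussian. As the width tends to zero, $J'/T$ therefore converges boundedly to $U_0'$ away from the corners. So the function $U$ of Lemma 4 converges uniformly to $U_0$, and the global maximizers of $J$ converge to $0$.

For a small enough width, no global maximizer of $J$ maximizes $U$. By Lemma 4, none is selected. ∎
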